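\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\begin{document}

\title{A Square-Root Law for the Quantum Query Complexity\\ of Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparsifier replaces a sum of $m$ nonnegative functions by a short reweighted subsum that agrees with it everywhere up to a factor $1\pm\eps$. Apers and de Wolf showed that a quantum algorithm can sparsify an $n$-node graph in time $\tO(\sqrt{mn}/\eps)$, and asked which other objects allow such a speedup. We show that, in terms of queries, the mere \emph{existence} of small sparsifiers is enough. Take any finite family of nonnegative functions in which every weighted sum of $m$ terms has a $\delta$-sparsifier with at most $A/\delta^2$ terms, for all $\delta$ down to a small constant times $\eps$. Then a quantum algorithm finds an $\eps$-sparsifier with $\tO(\sqrt{mA}/\eps)$ queries, each of which returns one term. We also prove a lower bound for every family. For small enough $\eps$ it matches the algorithm up to polylog-factors whenever the optimal sparsifier size is $\tTh(\min\{m,A/\delta^2\})$. For constant $\eps$ it matches for all families, up to a constant-factor change of $\eps$. The main step is a classical theorem: every sparsifiable family has an analogue of effective resistances, determined by any rough approximation of the input. Applications include sums of norms and of symmetric submodular functions, linear codes, constraint satisfaction problems and POVMs. We bound queries only, not gates.
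\end{abstract}

\section{Introduction and Summary}

Many algorithms start by shortening a long sum. The cut function of a graph is a sum over its edges, and so is the quadratic form of its Laplacian. Both can be $\eps$-approximated everywhere by a reweighted sum over $\tO(n/\eps^2)$ edges \cite{BK96,SS11,BSS12}. Theorems of the same shape are now known for matrices, hypergraphs, norms, codes and constraint satisfaction problems. Their proofs have little in common, and some of them are not constructive.

Apers and de Wolf \cite{AdW22} found that a quantum computer can sparsify a graph without reading all of its $m$ edges. Their complexity $\tO(\sqrt{mn}/\eps)$ is the geometric mean of the input size and the output size, and they proved that it is optimal. They asked for similar speedups for hypergraphs, sums of positive semi-definite matrices and regression, and for density operators and POVMs. Answers have come one problem at a time. Each rests on a notion of ``importance'' that is special to the problem, such as effective resistances or leverage scores.

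This leaves open whether the geometric mean is a feature of these particular problems or a law of sparsification. We show that for query complexity it is a law.

\subsection{Main Result and Applications}

A \emph{family} consists of a finite set $U$ of \emph{items} and an arbitrary set of \emph{tests} $f:U\to\real_{\geq0}$, which we extend linearly to $\real^U$. For graphs the items are the node pairs, and a vector $\phi$ gives the test $f(\{a,b\})=(\phi_a-\phi_b)^2$. The input is a list $b_1,\dots,b_m$ of items with arbitrary nonnegative weights, and we write $x=\sum_i b_i\in\real^U$ for its sum. An \emph{$\eps$-sparsifier} is a combination $z=\sum_i z_ib_i$ with $z_i\geq0$ such that
\[
(1-\eps)f(x)\leq f(z)\leq(1+\eps)f(x)\qquad\text{for all tests }f.
\]
Its size is the number of nonzero $z_i$.

Fix the family and $m\geq2$. Let $s(\delta)$ be the least number such that every list of length at most $m$ has a $\delta$-sparsifier of that size. Let $Q(\eps)$ be the number of quantum queries needed to output an $\eps$-sparsifier explicitly, with probability at least $2/3$, where one query returns one item and its weight. The notation $\tO,\tOm,\tTh$ hides powers of $\log(m/\eps)$. In the two theorems below, nothing hidden depends on the family, the number of items or tests, or the range of the weights.

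\begin{theorem}[Quantum algorithm for sparsification]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\eps\leq1/2$ and $A\geq1$, and suppose that $s(\delta)\leq A/\delta^2$ for all $\delta\geq c\eps$. Then a quantum algorithm outputs with high probability an $\eps$-sparsifier of size $\tO(A/\eps^2)$ using $\tO(\sqrt{mA}/\eps)$ queries.
\end{theorem}

The hypothesis says only that sparsifiers exist. They need not come from sampling or from any efficient procedure. It even suffices that \emph{some} data structure of $A/\delta^2$ bits answers all tests up to a factor $1\pm\delta$ (Lemma~\ref{lem:rich}). By contrast, a classical algorithm needs $\Omega(m)$ queries for every family with a nonzero test, since the list may contain just one nonzero entry.

The converse also holds for every family.

\begin{theorem}[Quantum lower bound for sparsification]\label{thm:lower}
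There is an absolute constant $C$ such that for every family and every $\eps\leq1/(2C)$,
\[
Q(\eps)\in\tOm\Big(\eps\sqrt{m\,s(C\eps)}\Big)
\qquad\text{and}\qquad
Q(\eps)\in\Omega\Big(\sqrt{m\,s(56\,\eps\log 2m)}\Big).
\]
Both bounds hold even if the output may be any data structure that answers all tests up to a factor $1\pm\eps$.
\end{theorem}

\begin{corollary}[Square-root law]\label{cor:law}
\leavevmode
\begin{enumerate}
\item[(a)] For every family and every constant $\eps\leq1/(2C)$, the complexity $Q(\eps)$ lies between $\tOm(\sqrt{m\,s(C\eps)})$ and $\tO(\sqrt{m\,s(c\eps)})$.
\item[(b)] Suppose that $s(\delta)\in\tTh(\min\{m,A/\delta^2\})$ for all $\delta$ up to a constant $\delta_0\leq1/2$, where $A\geq1$. Then $Q(\eps)\in\tTh(\min\{m,\sqrt{mA}/\eps\})$ for all $\eps\leq\delta_0/C$.
\end{enumerate}
\end{corollary}

Every existence theorem for weighted sparsifiers thus becomes a quantum query algorithm. Table~\ref{tab:apps} lists some examples. Its first row recovers the query bound of \cite{AdW22}, using no property of graphs other than the theorem of Batson, Spielman and Srivastava. We know of no earlier quantum bounds for the last five rows.

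\begin{table}[ht]
\centering
\def\arraystretch{1.3}
\begin{tabular}{|l|c|c|}
\hline
Terms of the sum & Sparsifier size & Queries (this work)\\
\hline
Edges on $n$ nodes & $O(n/\eps^2)$ \cite{BSS12} & $\tO(\sqrt{mn}/\eps)$\\
PSD $n\times n$ matrices of any rank & $O(n/\eps^2)$ \cite{dCHS16} & $\tO(\sqrt{mn}/\eps)$\\
Hyperedges on $n$ nodes & $\tO(n/\eps^2)$ \cite{JLS23,Lee23} & $\tO(\sqrt{mn}/\eps)$\\
\hline
Directed hyperedges on $n$ nodes & $\tO(n^2/\eps^2)$ \cite{OST23} & $\tO(n\sqrt{m}/\eps)$\\
Seminorms on $\real^n$ & $\tO(n/\eps^2)$ \cite{JLLS23} & $\tO(\sqrt{mn}/\eps)$\\
Symmetric submodular functions on $n$ elements & $\tO(n/\eps^2)$ \cite{JLLS23} & $\tO(\sqrt{mn}/\eps)$\\
Coordinates of a binary code of dimension $k$ & $\tO(k/\eps^2)$ \cite{KPS24} & $\tO(\sqrt{mk}/\eps)$\\
Boolean constraints with chain length $\ell$ & $\tO(\ell/\eps^2)$ \cite{BG25} & $\tO(\sqrt{m\ell}/\eps)$\\
\hline
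\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main}. A query returns a whole term, and here $\tO$ also hides powers of $\log n$ and $\log k$.}\label{tab:apps}
\end{table}

Our results have two limitations. First, we do not bound the computation between queries, so for graphs the time bound of \cite{AdW22} is the stronger statement. Second, if $s(\delta)$ grows more slowly than $1/\delta^2$, then our upper and lower bounds can differ by a power of $1/\eps$.

\subsection{Quantum Algorithm}

Grover search can quickly draw an importance sample, provided that the importance of an entry can be evaluated without looking at the other entries. For graphs, \cite{AdW22} read it off from the effective resistances of a rough sparsifier. Our main technical result, Theorem~\ref{thm:scores}, provides such scores for every family that satisfies the hypothesis of Theorem~\ref{thm:main}, as long as $A/\eps^2$ is smaller than $m$ by a polylog-factor. To each reference vector $y$ it assigns one score function $G_y$ on items. The scores of any list dominated by $y$ sum to at most $1$. Moreover, for \emph{every} list, sampling with probabilities $\tO(A/\eps^2)\cdot G_y$ preserves all tests up to error $\eps\max\{f(x),f(y)\}$.

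The difficulty lies in the order of the quantifiers. The hypothesis gives a sparsifier for each list separately, while the scores must be fixed before we know the list. Averaging over possible lists does not help, since an average of hard lists can be easy.

We proceed in two steps. First we show that sampling can only fail because of a \emph{block}: a set of items that is shattered by the tests, although all of its items have low scores. Then we choose the scores by a minimax argument against a distribution over blocks. Our response to a distribution is the average of the tests that shatter its blocks. If this response is small on most items, then independently drawn blocks hardly interfere with each other. We can then place many of them in one list, whose sublists carry more information than a sparsifier can store.

To get the right dependence on $\eps$, we must tolerate interference that is much larger than the signal we decode. The interference has random signs, so it is enough to bound a Rademacher process. That is the kind of bound we are trying to prove, and we obtain it from a score function that is worse by a factor of two.

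\subsection{Matching Lower Bound}

We call a list of length $n$ \emph{rich} if the tests distinguish $2^{n/5}$ of its sublists. Up to logarithmic losses in size and accuracy, the length of the longest rich list equals the optimal sparsifier size. As in \cite{AdW22}, we then hide each item in its own search problem. An algorithm that sparsifies the result identifies the sublist, and a composition theorem shows that this takes $\Omega(\sqrt{mn})$ queries.

\subsection{Prior Work}

After \cite{AdW22}, quantum algorithms were given for spectral approximation of tall matrices \cite{AG23}, clustering coresets \cite{XCLJ23}, hypergraph sparsifiers \cite{LGJY25} and triangle cut sparsifiers \cite{JP26}. These works also bound the running time. The closest in generality is the work of Song, Woodruff and Zhang \cite{SWZ25}, which speeds up sensitivity sampling \cite{LS10,FL11}. The generic size bound for that method is the total sensitivity times a dimension parameter. For graphs this product is of order $n^2$, so sensitivities alone do not give Theorem~\ref{thm:main}.

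On the classical side, Brakensiek and Guruswami \cite{BG25} characterized the optimal sparsifier size for $\{0,1\}$-valued tests. Their proof works with the entire input. For subspaces of $L_p$, the role of our scores is played by Lewis weights, through the change-of-density method \cite{BLM89}.

We borrow several ideas. Sampling from a rough sparsifier with Grover search is from \cite{AdW22}. The repeated halving of the input is due to Cohen et al.\ \cite{CLM15} and was used quantumly in \cite{AG23}. Lemma~\ref{lem:count} is the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH97}. Covering the square roots of nonnegative functions is a device of Srebro, Sridharan and Tewari \cite{SST10}. Decoding a random sublist from a sparsifier follows Andoni et al.\ \cite{ACK16}, and Lemma~\ref{lem:beck} is Beck's partial coloring argument \cite{Bec81}.

\subsection{Open Questions}

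\begin{itemize}
\item For which families can the scores be computed efficiently, so that the square-root law holds for time as well?
\item What is the exact dependence on $\eps$ when $s(\delta)$ grows slowly? Proposition~\ref{prop:hide} suggests the answer $\sqrt{m\max_{\delta\geq\eps}\delta\,s(\delta)/\eps}$, when this is below $m$.
\item Our hypothesis ranges over all weights. Is there a similar law for unweighted lists, in terms of their own sparsifier size?
\end{itemize}

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model and relates sparsifiers to rich lists. Section~\ref{sec:alg} gives the quantum algorithm, using the scores as a black box, and Section~\ref{sec:scores} constructs the scores. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:apps} discusses applications.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $L=\log(2m/\eps)$. ``With high probability'' means with probability $1-O(1/m)$. We write $H_2$ for the binary entropy function.

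\subsection{Computational Model and Quantum Algorithms}

A \emph{weighted item} is a vector $w\,1_u\in\real^U$ with $u\in U$ and $w\geq0$. In particular, it may be zero. A query maps $|i,a\rangle$ to $|i,a\oplus\mathrm{code}(b_i)\rangle$, where the code specifies $u$ and $w$. The weights come from a finite set, and $Q(\eps)$ refers to the worst such set. The algorithm knows the family, and operations that do not involve the input are free.

\begin{fact}[Finding all marked entries \cite{Gro96,BCWZ99}]\label{fact:grover}
If at most $t\geq1$ out of $m$ entries are marked, then a quantum algorithm finds all of them with certainty using $O(\sqrt{mt})$ queries.
\end{fact}

\subsection{Sparsifiers and Rich Lists}

For a list $b_1,\dots,b_n$ with sum $x$ and a subset $I\subseteq[n]$, let $x_I=\sum_{i\in I}b_i$.

\begin{definition}
Subsets $I,I'$ are \emph{$\delta$-far} if $|f(x_I)-f(x_{I'})|>\delta f(x)$ for some test $f$, and \emph{$\delta$-close} otherwise. The list is \emph{$\delta$-rich} if it has at least $2^{n/5}$ pairwise $\delta$-far subsets. We let $d(\delta)$ be the largest length $n\leq m$ of a $\delta$-rich list.
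\end{definition}

If a list is not $\delta$-rich, then a maximal collection of pairwise $\delta$-far subsets has fewer than $2^{n/5}$ members, and every subset is $\delta$-close to one of them. We call these members \emph{centers}.

\begin{lemma}\label{lem:rich}
For $\delta\leq1$ we have $d(4\delta)\leq5s(\delta)\log(4m^2/\delta)$. Also, suppose that every list of length at most $m$ has an $S$-bit description from which all tests can be estimated up to a factor $1\pm\delta$. Then $d(4\delta)\leq5S$.
\end{lemma}
\begin{proof}
Take a $4\delta$-rich list of length $n\geq1$ with sum $x$. Let $M_i$ be the supremum of $f(b_i)/f(x)$ over the tests with $f(x)>0$. A $\delta$-sparsifier $z$ of $x_I$ has $z_iM_i\leq2$ for all $i$. Round $z_i$ down to a multiple of $\delta/(nM_i)$, or to zero if $M_i=0$. This changes $f(z)$ by at most $\delta f(x)$, and there are at most $(4n^2/\delta)^{s(\delta)}$ possible results. Two subsets with the same result are $4\delta$-close, which proves the first bound. For the second, two subsets with the same description are $2\delta$-close.
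\end{proof}

\subsection{Random Processes}

We use three standard facts; see \cite{LT91,BLM13}. Throughout, $\sigma$ is a vector of independent uniform signs. The first fact is the maximal inequality: for a finite set $\mathcal A\subseteq\real^n$,
\begin{equation}\label{eq:max}
\Exp\max_{a\in\mathcal A}|\langle\sigma,a\rangle|\leq\max_{a\in\mathcal A}\|a\|_2\sqrt{2\ln(2|\mathcal A|)}.
\end{equation}
For the other two, let $X_i$ be independent random linear functions on a compact subset of a finite-dimensional space, and let $Z=\sup_g|\sum_i(X_i(g)-\Exp X_i(g))|$. \emph{Symmetrization} states that $\Exp Z\leq2\Exp\sup_g|\sum_i\sigma_iX_i(g)|$. \emph{Talagrand's inequality} states that if $|X_i(g)|\leq\beta$ and $\sum_i\mathrm{Var}\,X_i(g)\leq V$ for all $g$, then
\begin{equation}\label{eq:tal}
Z\leq2\Exp Z+O(\sqrt{Vt}+\beta t)\quad\text{with probability at least }1-e^{-t}.
\end{equation}

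\section{Quantum Sparsification Algorithm}\label{sec:alg}

The algorithm relies on the following theorem, which we prove in Section~\ref{sec:scores}. A score function $G:U\to[0,\infty]$ extends to weighted items by $G(w1_u)=wG(u)$, with $0\cdot\infty=0$.

\begin{theorem}[Importance scores]\label{thm:scores}
There is an absolute constant $c_0>0$ with the following property. Let $\eps\leq1$ and $1\leq A\leq c_0\eps^2m$, and suppose that $d(\delta)\leq A/\delta^2$ for all $\delta\geq c_0\eps$. Then there are a number $N\in O(AL^{12}/\eps^2)$ and, for each $y\in\real_{\geq0}^U$, a score function $G_y$ such that every list $b_1,\dots,b_n$ with $n\leq m$ and sum $x$ satisfies the following.
\begin{enumerate}
\item[(a)] If $f(x)\leq\lambda f(y)$ for all tests $f$, then $\sum_iG_y(b_i)\leq\lambda$.
\item[(b)] Keep each $b_i$ independently with a probability $p_i>0$ that is at least $\min\{1,NG_y(b_i)\}$, and give it coefficient $1/p_i$. With probability at least $1-m^{-3}$, the resulting sum $z$ satisfies $|f(z)-f(x)|\leq\eps\max\{f(x),f(y)\}$ for all tests $f$.
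\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:alg}
Let $\eps\leq1/2$ and $A\geq1$, and suppose that $d(\delta)\leq A/\delta^2$ for all $\delta\geq c_0\eps/3$. Then a quantum algorithm outputs with high probability an $\eps$-sparsifier of size $\tO(A/\eps^2)$ using $\tO(\sqrt{mA}/\eps)$ queries.
\end{proposition}

Theorem~\ref{thm:main} follows with $c=c_0/12$, because under its hypothesis Lemma~\ref{lem:rich} gives $d(\delta)\in O(AL/\delta^2)$ for $\delta\geq 4c\eps$.

If $A>c_0(\eps/3)^2m$, then we can afford to read and output the whole list. Otherwise we apply Theorem~\ref{thm:scores} with accuracy $\eps'=\eps/3$, and we fix one choice of $G_y$ for every $y$. Let $p_y(b)$ be the smallest power of two that is at least $\max\{1/m,\min\{1,NG_y(b)\}\}$. Then
\begin{equation}\label{eq:p}
p_y(b)\leq2/m+2NG_y(b).
\end{equation}

\begin{algorithm}[H]
\caption{$y_0=\textbf{Sparsify}(b_1,\dots,b_m)$}\label{alg:main}
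\begin{algorithmic}[1]
\State let $h=\lceil2\log m\rceil$ and $E_0=[m]$; let $E_{j+1}$ keep each element of $E_j$ with probability $1/2$
\State let $y_h=0$
\For{$j=h-1,\dots,0$}
\State draw fresh uniform numbers $\rho_1,\dots,\rho_m\in[0,1]$
\State use Grover search to find all $i\in E_j$ with $\rho_i\leq p_{y_{j+1}}(b_i)$
\State let $z_j$ be the list of these $b_i$, with coefficients $1/p_{y_{j+1}}(b_i)$
\State without queries, shrink $z_j$ to an $\eps'$-sparsifier $y_j$ of $z_j$ of size at most $4N+4$,
\Statex\hspace{\algorithmicindent}whose coefficients relative to the input are powers of two in $[1,m^2]$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We first check that the last step is possible. Sample the terms of $z_j$ with the probabilities $p_{z_j}$. By part (a) and \eqref{eq:p}, the expected size is at most $2N+2$. By Markov's inequality and part (b), some outcome has the required size and accuracy.

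Next we show by downward induction that, with high probability, every $y_j$ is an $\eps$-sparsifier of $x_{E_j}$. The set $E_h$ is empty with probability at least $1-1/m$, which settles $j=h$. If the statement holds for $j+1$, then for all tests
\begin{equation}\label{eq:rough}
f(x_{E_{j+1}})\leq2f(y_{j+1})\qquad\text{and}\qquad f(y_{j+1})\leq\tfrac32f(x_{E_j}).
\end{equation}
By part (b) and the second inequality, $z_j$ is a $\frac32\eps'$-sparsifier of $x_{E_j}$ except with probability $m^{-3}$. In that case $y_j$ is a $3\eps'$-sparsifier of $x_{E_j}$.

It remains to bound the number of marked entries. Write $P(y,E)=\sum_{i\in E}p_y(b_i)$. Part (a) and the first inequality in \eqref{eq:rough} give $P(y_{j+1},E_{j+1})\leq4N+2$. We need a bound on $P(y_{j+1},E_j)$ instead.

For the given input, $y_{j+1}$ belongs to a fixed set $\mathcal Y$ of $2^{O(NL)}$ vectors, since it is specified by $O(N)$ indices and exponents. Condition on $E_j$. For each fixed $y$, the Chernoff bound shows that $P(y,E_{j+1})>P(y,E_j)/4$ except with probability $e^{-P(y,E_j)/16}$. Let $P_0$ be a large constant times $NL$. By a union bound, except with probability $m^{-3}$ this inequality holds for all $y\in\mathcal Y$ with $P(y,E_j)\geq P_0$. Since $4N+2<P_0/4$, we conclude that $P(y_{j+1},E_j)<P_0$.

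Hence at most $2P_0$ entries are marked, except with probability $m^{-3}$. Whether $i$ is marked depends only on $b_i$ and on data that the algorithm already has. By Fact~\ref{fact:grover}, each of the $h$ rounds costs $O(\sqrt{mP_0})\subseteq\tO(\sqrt{mA}/\eps)$ queries.
\end{proof}

\section{Importance Scores from Sparsifiability}\label{sec:scores}

We now prove Theorem~\ref{thm:scores}. Fix $y$. Let $U_y$ be the set of items $u$ for which there is a finite $\lambda$ with $f(u)\leq\lambda f(y)$ for all tests. We set $G_y=\infty$ outside $U_y$. Until Section~\ref{sec:sampling}, all items are taken from $U_y$, which we may assume to be nonempty.

Let $\cG\subseteq\real_{\geq0}^{U_y}$ be the closed convex hull of $0$ and the normalized tests $f/f(y)$ with $f(y)>0$. This set is compact, and we also refer to its elements as tests. Closeness of two subsets is expressed by linear inequalities in $f$, so it implies the same inequalities for all $g\in\cG$. We will choose $G_y$ to be an element of $\cG$.

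\subsection{Blocks}

Let $\kappa=\eps/1000$, and let $\Delta$ be the set of powers of two in $[\kappa/64,1]$.

\begin{definition}
Let $\delta\in\Delta$, and let $v\geq1$ be a power of two. A \emph{$(\delta,v)$-block} consists of weighted items $b_1,\dots,b_v$ and tests $g_\pi\in\cG$, one for each $\pi\in\{\pm1\}^v$, such that $g_\pi(b_i)\leq1/v$ for all $\pi$ and $i$, and
\[
g_\pi(b_i)-g_{\pi'}(b_i)\geq\delta/v\qquad\text{whenever }\pi_i=1\text{ and }\pi'_i=-1.
\]
We call $G\in\cG$ \emph{$\Lambda$-good} if every $(\delta,v)$-block, for all $\delta$ and $v$, has an item with $G(b_i)\geq\delta^2/\Lambda$.
\end{definition}

If $g(b)>0$, then the item $b/g(b)$ with the tests $g$ and $0$ is a $(1,1)$-block. A $\Lambda$-good $G$ therefore satisfies
\begin{equation}\label{eq:sens}
g(b)\leq\Lambda\,G(b)\qquad\text{for all }g\in\cG\text{ and all }b.
\end{equation}

Some good element always exists. For each $u\in U_y$ choose a test in $\cG$ that maximizes $g(u)$, and let $G$ be the average of these tests. No two items of a block are proportional, so $v\leq|U_y|$. Every item of a block then has $G(b_i)\geq\delta/(v|U_y|)$, and so $G$ is $|U_y|^2$-good. Our goal is to bring $\Lambda$ down to $\tO(A)$.

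\subsection{Good Scores Control Random Signs}

Blocks will be extracted with the following lemma, which is proved in Appendix~\ref{app:count}. Let $F$ be a set of vectors in $\{0,\dots,B-1\}^n$. It is \emph{separated} if any two of its vectors differ by at least $2$ in some coordinate. A \emph{pattern} is a set $J\subseteq[n]$ with two values $\mathrm{lo}_j\leq\mathrm{hi}_j-2$ for each $j\in J$. The set $F$ \emph{shatters} the pattern if all $2^{|J|}$ ways of choosing between these values occur as restrictions of vectors in $F$.

\begin{lemma}[cf.\ \cite{ABCH97}]\label{lem:count}
If $F$ is separated and shatters no pattern with $|J|>D$, then $\log|F|\leq(D\log\rho+1)\log\rho$, where $\rho=2nB^2$.
\end{lemma}

\begin{lemma}\label{lem:signs}
Let $G$ be $\Lambda$-good, and let $b_1,\dots,b_n$ be weighted items with $n\leq m$ and $G(b_j)\leq\theta$ for all $j$. For every $M>0$,
\[
\Exp\sup\Big\{\Big|\sum_j\sigma_jg(b_j)\Big|\;:\;g\in\cG,\ \sum_jg(b_j)\leq M\Big\}\leq54\kappa M+C_1L^{5/2}\sqrt{\Lambda\theta M},
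\]
where $C_1\geq1$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $R=\sqrt{\Lambda\theta}$. We may assume that $0<R\leq\sqrt M$, since the bound is trivial otherwise. For $g\in\cG$ write $r_j=\sqrt{g(b_j)}$. By \eqref{eq:sens} we have $r_j\leq R$. Let $\eta_k=2^{-k}R$ for $0\leq k\leq K$, where $K=\lceil\log(\sqrt n/\kappa)\rceil\in O(L)$.

\medskip\noindent\emph{Nets.} We first construct sets $\mathcal N_k\subseteq\real_{\geq0}^n$ with $\log|\mathcal N_k|\in O(4^kL^3)$, such that every $g\in\cG$ has some $p^k\in\mathcal N_k$ with
\begin{equation}\label{eq:net}
|p^k_j-r_j|\leq\max\{\eta_k,\kappa r_j\}\qquad\text{for all }j.
\end{equation}
Fix $k$ and write $\eta=\eta_k$. Divide $[0,\infty)$ into bins $[t_i,t_{i+1})$, where $t_0=0$ and $t_{i+1}=t_i+w_i$ with $w_i=\max\{\eta,\kappa t_i\}/4$. The interval $[0,R]$ meets at most $4\cdot2^k+1$ bins. Each test determines a vector that records the bins of $r_1,\dots,r_n$. Let $F$ be a maximal separated set of such vectors. For each member of $F$ choose a test that produces it, and put its vector $r$ into $\mathcal N_k$. By maximality, every test has some $p^k$ that lies in the same or a neighboring bin in each coordinate. Since $w_i\leq w_{i+1}\leq2w_i$, this gives \eqref{eq:net}.

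Suppose that $F$ shatters a pattern on $J$. For $j\in J$ put $i=\mathrm{hi}_j\geq2$, and define
\[
T_j=4t_i^2\qquad\text{and}\qquad\delta_j=\frac{w_{i-1}}{4t_i}.
\]
We have $t_i\leq2t_{i-1}$ and $t_{i+1}\leq2t_i$. So the tests that realize the pattern have $g(b_j)\leq T_j$. Their high and low values on $b_j$ differ by at least $t_i^2-t_{i-1}^2\geq w_{i-1}t_i=\delta_jT_j$. In addition, $\kappa/32\leq\delta_j\leq1$ and $\delta_j^2T_j=w_{i-1}^2/4\geq\eta^2/64$.

Round each $\delta_j$ down to a power of two, which lies in $\Delta$. Suppose that $v$ coordinates are rounded to the same $\delta$, where $v$ is a power of two. Their items $b_j/(vT_j)$ form a $(\delta,v)$-block, and their scores are at most $\theta/(vT_j)\leq256\,\theta\delta^2/(v\eta^2)$. As $G$ is $\Lambda$-good, this forces $v\leq256\,\Lambda\theta/\eta^2=256\cdot4^k$. Summing over $\delta\in\Delta$ gives $|J|\in O(4^kL)$, and Lemma~\ref{lem:count} yields the bound on $|\mathcal N_k|$.

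\medskip\noindent\emph{Chaining.} Fix $g$ with $\sum_jr_j^2\leq M$, together with its approximations $p^0,\dots,p^K$. We refine each coordinate only until it is known up to relative error about $\kappa$. Let $k(j)$ be the first $k$ with $\kappa p_j^k\geq\eta_k$, or $K$ if there is none.

For $k\leq k(j)$ we have $\kappa r_j\leq4\eta_k$. For $k=0$ this is clear. For $k\geq1$ it follows from $\kappa p_j^{k-1}<\eta_{k-1}$ and \eqref{eq:net}, which give $(1-\kappa)\kappa r_j\leq(1+\kappa)\eta_{k-1}$. Hence $|p^k_j-r_j|\leq4\eta_k$.

Let $\tilde p^k_j=p^k_j$ if $p^k_j>2\eta_k$, and let $\tilde p^k_j=0$ otherwise. Then $\tilde p^k_j\leq2r_j$ by \eqref{eq:net}. For $k\leq k(j)$ we also have $|\tilde p^k_j-r_j|\leq6\eta_k$, and so
\begin{equation}\label{eq:approx}
|(\tilde p^k_j)^2-r_j^2|\leq18\,\eta_kr_j.
\end{equation}
Define $q^{-1}=0$ and $q^k_j=(\tilde p_j^{\min\{k,k(j)\}})^2$. By \eqref{eq:approx}, $|q_j^k-q_j^{k-1}|\leq54\,\eta_kr_j$, so the increment $q^k-q^{k-1}$ has Euclidean norm at most $54\,\eta_k\sqrt M$. It is determined by $p^0,\dots,p^k$, so it takes at most $2^{O(4^kL^3)}$ values as $g$ varies. By \eqref{eq:max}, each of the $K+1$ levels contributes $O(R\sqrt M\,L^{3/2})$ to the expected supremum.

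Finally we bound the residual. If $\kappa p_j^k\geq\eta_k$ at $k=k(j)$, then \eqref{eq:net} gives $\eta_k\leq2\kappa r_j$, and so $|q^K_j-r_j^2|\leq36\kappa r_j^2$. Otherwise $k(j)=K$ and $|q^K_j-r_j^2|\leq18\,\eta_Kr_j$. Hence
\[
\sum_j|q_j^K-g(b_j)|\leq36\kappa M+18\,\eta_K\sqrt{nM}\leq54\kappa M.\qedhere
\]
\end{proof}

\subsection{Improving the Scores}

The next lemma is the only place where we use the hypothesis on $d$.

\begin{lemma}\label{lem:improve}
There is a number $\Lambda_*\in O(AL^7)$ with the following property. If $\Lambda\geq\Lambda_*$ and some $G_0\in\cG$ is $2\Lambda$-good, then some $G\in\cG$ is $\Lambda$-good.
\end{lemma}
\begin{proof}
Call a $(\delta,v)$-block \emph{missed} if $G_0(b_i)<2\delta^2/\Lambda$ for all of its items. Fix $\delta\in\Delta$, and let $D$ be the smallest power of two larger than $A(400/\delta)^2$. If $c_0$ is small enough, then $D\leq m$ and $\delta/400\geq c_0\eps$. So no list of length $D$ is $(\delta/400)$-rich. Let $\gamma=c_1/L^5$ for a small absolute constant $c_1>0$, and let $\tau=\gamma/(100D)$.

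\begin{claim}\label{claim:pack}
Let $v\leq D$, and let $\mu$ be a finitely supported distribution on missed $(\delta,v)$-blocks. Let $\bar g\in\cG$ be the average of $g_\pi$ over a block drawn from $\mu$ and a uniform $\pi$. Then a uniformly random item of a block drawn from $\mu$ has $\bar g(b_i)>\tau$ with probability at least $1/100$.
\end{claim}

\begin{proof}[Proof of the claim]
Call an item $b$ \emph{light} if $\bar g(b)\leq\tau$, and suppose that the claim is false. Draw $k=D/v$ blocks independently from $\mu$. Form a list of length $D$ from their items, replacing every item that is not light by zero. Give the $D$ positions independent uniform signs $\sigma$, and let $\sigma^r\in\{\pm1\}^v$ be the signs of block $r$. We will recover most of $\sigma$ from a short message.

A test of block $r$ is \emph{quiet} if its values on the list entries of the \emph{other} blocks sum to at most $\gamma$. We consider two events for block $r$.

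The first event is that its test $g_{\sigma^r}$ is quiet. This test is independent of the other blocks, and its mean is $\bar g$. So the expected sum of its values on their entries is at most $D\tau=\gamma/100$. The event therefore fails with probability at most $1/100$.

The second event is that every quiet test of block $r$ has signed sum at most $\delta/100$, in absolute value, on the entries of the other blocks. These entries come from missed blocks, so Lemma~\ref{lem:signs} applies to $G_0$ with $\theta=2\delta^2/\Lambda$ and $M=\gamma$. Given the blocks, the largest signed sum has expectation at most
\[
54\kappa\gamma+C_1L^{5/2}\sqrt{4\delta^2\gamma}\leq\delta/10^4.
\]
Here we used that $\kappa\leq64\delta$ and that $c_1$ is small. So this event also fails with probability at most $1/100$.

The decoder knows the blocks. The message is a center that is $(\delta/400)$-close to the set of positions with sign $+1$, and it takes fewer than $2^{D/5}$ values. The values of a quiet test on the whole list sum to at most $1+\gamma\leq2$. The message therefore gives an estimate $\mathrm{est}(g)$ of the signed sum of each quiet test $g$ on the whole list, with error at most $2\cdot2\cdot\delta/400=\delta/100$.

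For block $r$, with items $b_1,\dots,b_v$, the decoder outputs any $\hat\pi$ such that $g_{\hat\pi}$ is quiet and
\[
\Big|\sum_{i\text{ light}}\hat\pi_i\,g(b_i)-\mathrm{est}(g)\Big|\leq\delta/50\qquad\text{for all quiet tests $g$ of the block}.
\]
If there is none, the output is arbitrary. When both events hold, $\pi=\sigma^r$ is a valid choice. Comparing it with $\hat\pi$ on the two tests $g_\pi$ and $g_{\hat\pi}$ gives
\[
\sum_{i\text{ light}}(\pi_i-\hat\pi_i)\big(g_\pi(b_i)-g_{\hat\pi}(b_i)\big)\leq\frac{2\delta}{25}.
\]
By the definition of a block, each light $i$ with $\pi_i\neq\hat\pi_i$ contributes at least $2\delta/v$ to the left side. So there are at most $v/25$ such $i$.

The expected fraction of wrongly decoded signs is thus at most $1/25+2/100+1/100<1/10$, where the last term accounts for the items that are not light. Fix a choice of the blocks that achieves this bound. By Fano's inequality, applied to each of the independent signs, the message has entropy at least $D(1-H_2(1/10))>D/2$. This contradicts the bound $2^{D/5}$ on its number of values.
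\end{proof}

The same decoding shows that there is no $(\delta,D)$-block at all. Indeed, use that single block as the list and declare all of its items light. There are no other blocks, so both events always hold. Larger blocks are excluded too, because doubling half of the items of a $(\delta,v)$-block gives a $(\delta,v/2)$-block. Hence only $O(L^2)$ pairs $(\delta,v)$ occur.

For each pair that has a missed block, consider the payoff
\[
\Phi(G;b_1,\dots,b_v)=\frac1v\sum_{i=1}^v\min\{1,G(b_i)/\tau\}.
\]
It is continuous and concave in $G$ on the compact convex set $\cG$. By Claim~\ref{claim:pack}, against every finitely supported distribution on missed blocks, some $G$ has expected payoff at least $1/100$. By the minimax theorem, for every finite set of missed blocks a single $G$ has payoff at least $1/100$ on each. By compactness, a single $G_{\delta,v}\in\cG$ does so on all missed $(\delta,v)$-blocks. In particular, each of them has an item with $G_{\delta,v}(b_i)\geq\tau/100$.

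Let $G'$ be the average of the $G_{\delta,v}$, or $0$ if no block is missed. Since $\tau\in\Omega(\delta^2/(AL^5))$, every missed block has an item with $G'(b_i)\geq2\delta^2/\Lambda_*$, for a suitable $\Lambda_*\in O(AL^7)$. Every other block has an item with $G_0(b_i)\geq2\delta^2/\Lambda$. So $G=(G_0+G')/2$ is $\Lambda$-good.
\end{proof}

The number $\Lambda_*$ does not depend on $\Lambda$, $y$ or $|U|$. We start from an element that is $2^j\Lambda_*$-good for some large $j$, and apply Lemma~\ref{lem:improve} $j$ times. This gives a $\Lambda_*$-good $G\in\cG$, and we set $G_y=G$ on $U_y$.

\subsection{Sampling with the Scores}\label{sec:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
In part (a), every nonzero $b_i$ is a multiple of an item of $U_y$. The inequality $g(x)\leq\lambda$ holds for all normalized tests, and hence for $G\in\cG$.

For part (b), let $N=C_2\Lambda_*L^5/\eps^2$ for a large absolute constant $C_2$. Entries with $p_i=1$ cause no error. The other nonzero entries come from $U_y$ and satisfy $G(b_i/p_i)\leq1/N$. Let $x'$ be their sum, let $\xi_i$ indicate that $b_i$ is kept, and define
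\[
Z=\sup\Big\{\Big|\sum_{i:\,p_i<1}(\xi_i/p_i-1)\,g(b_i)\Big|\;:\;g\in\cG,\ g(x')\leq1\Big\}.
\]
Given $\xi$, every test in this supremum sums to at most $1+Z$ on the kept items $b_i/p_i$ with $p_i<1$. Symmetrization, Lemma~\ref{lem:signs} and Jensen's inequality give
\[
\Exp Z\leq108\kappa(1+\Exp Z)+2C_1L^{5/2}\sqrt{\Lambda_*(1+\Exp Z)/N}\leq\tfrac{\eps}{5}(1+\Exp Z).
\]
Hence $\Exp Z\leq\eps/4$. By \eqref{eq:sens}, each $g(b_i)/p_i$ is at most $\beta=\Lambda_*/N$, and the variances sum to at most $\sum_ig(b_i)^2/p_i\leq\beta$. Applying \eqref{eq:tal} with $t=3\ln m$ shows that $Z\leq\eps$ with probability at least $1-m^{-3}$.

If $f(y)>0$, then $f/\max\{f(y),f(x')\}$ is one of the tests in the supremum, and the claimed error bound follows. If $f(y)=0$, then $f$ vanishes on $U_y$ and there is no error.
\end{proof}

\section{Matching Lower Bound: A Hidden Rich List}\label{sec:lower}

\subsection{Finding a Rich List}

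\begin{lemma}\label{lem:beck}
Let $\eps\leq1$ and $\delta=\eps/(28\log2m)$. Then $d(\delta)\geq s(\eps)$.
\end{lemma}
\begin{proof}
Suppose that a list of length $n\geq1$ with sum $x$ is not $\delta$-rich. Then more than $2^{4n/5}$ subsets are $\delta$-close to the same center. A Hamming ball of radius $n/5$ has at most $2^{H_2(1/5)n}<2^{4n/5}$ elements. So two of these subsets, $I$ and $I'$, differ in more than $n/5$ positions, say with $|I'\setminus I|\geq n/10$. The vector $x+x_I-x_{I'}$ is then a $2\delta$-sparsifier of size at most $9n/10$.

Start from any list of length at most $m$, and repeat this step until the list is $\delta$-rich or empty. This takes at most $7\log2m$ steps. The result is an $\eps$-sparsifier of the original list, and its size is at most $d(\delta)$.
\end{proof}

\subsection{Hiding the List}

\begin{proposition}\label{prop:hide}
Suppose that there is a $\delta$-rich list of length $n\geq1$. Let $r\geq1$ be an integer with $(2r-1)n\leq m$. Consider a quantum algorithm whose output, with probability at least $2/3$, determines all values $f(x)$ up to a factor $1\pm\delta/(2r)$ without further queries. Then it makes $\Omega(\sqrt{mnr})$ queries.
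\end{proposition}
\begin{proof}
Let $b_1,\dots,b_n$ be the rich list, let $x^*$ be its sum, and let $\mathcal P$ be a collection of at least $2^{n/5}$ pairwise $\delta$-far subsets. Split the input into $n$ groups of $B=\lfloor m/n\rfloor$ positions, and fill any remaining positions with zeros. For $I\in\mathcal P$, group $j$ contains $r$ copies of $b_j$ if $j\in I$ and $r-1$ copies otherwise. The copies are at arbitrary positions, and the rest of the group is zero.

The sum of this input is $(r-1)x^*+x^*_I$, on which every test is at most $rf(x^*)$. For two different members of $\mathcal P$, some test differs by more than $\delta f(x^*)$. No estimate is then within a factor $1\pm\delta/(2r)$ of both values, so the output identifies $I$.

The algorithm therefore computes a composition of two partial functions. The outer one identifies a string in $\mathcal P\subseteq\{0,1\}^n$. A $T$-query algorithm can identify at most $\frac32\sum_{i\leq T}\binom ni$ strings with success probability $2/3$ \cite{FGGS99}, so the outer function needs $\Omega(n)$ queries. The inner one distinguishes Hamming weight $r-1$ from $r$ on $B$ bits. It needs $\Omega(\sqrt{r(B-r+1)})=\Omega(\sqrt{rB})$ queries \cite{BBC01,NW99}.

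Bounded-error quantum query complexity is multiplicative, up to constants, under composition with a Boolean-valued inner function \cite{HLS07,LMR11}. (Our case is also covered by \cite[Corollary 27]{BL20}, since an output of the outer function can be checked with $O(\sqrt n)$ queries.) This gives $\Omega(n\sqrt{rB})=\Omega(\sqrt{mnr})$.
\end{proof}

The parameter $r$ shows that $Q(\eps)$ is not always of order $\sqrt{m\,s(\eps)}$. With one item and one nonzero test we have $s(\eps)=1$, but $Q(\eps)\in\Omega(\sqrt{m/\eps})$ for $1/m\leq\eps\leq1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C=6/c_0$. We may assume that some test is nonzero, so that $n=d(2\eps)\geq1$. Proposition~\ref{prop:hide} with $r=1$ gives the lower bound $\Omega(\sqrt{mn})$, for any kind of output. It remains to compare $n$ with $s$.

We have $d(\delta)\leq n$ for all $\delta\geq2\eps$, and $d(\delta)=0$ for $\delta\geq1$. So Proposition~\ref{prop:alg} applies with accuracy $C\eps$ and $A=n$, and gives $s(C\eps)\in\tO(n/\eps^2)$. This proves the first bound. For the second, Lemma~\ref{lem:beck} gives $n\geq s(56\,\eps\log2m)$, where we use that $s(\delta)=0$ for $\delta\geq1$.
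\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
We may again assume that some test is nonzero. Part (a) is Theorem~\ref{thm:main} with $A=s(c\eps)$, together with the first bound of Theorem~\ref{thm:lower}. The upper bound in (b) is Theorem~\ref{thm:main}. If $56\,\eps\log2m\leq\delta_0$, then the lower bound in (b) is the second bound of Theorem~\ref{thm:lower}. Otherwise $1/\eps\in O(\log m)$, and we apply the first bound to $Q(\delta_0/C)\leq Q(\eps)$.
\end{proof}

\section{Applications}\label{sec:apps}

In each application, $U$ is any finite set of terms of the stated kind, for example all terms that have a description of a given length. The bounds do not depend on this choice.

\subsection{Matrices, Graphs and Hypergraphs}

Let the items be positive semi-definite $n\times n$ matrices $M$, with the tests $M\mapsto\phi^\dagger M\phi$. Every weighted sum has a $\delta$-sparsifier of size $O(n/\delta^2)$ \cite{dCHS16}. So $\tO(\sqrt{mn}/\eps)$ queries give a spectral approximation. This covers graph Laplacians, and also mixtures of density operators that are given by classical descriptions.

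For a hyperedge $e$ the tests are $\max_{a,b\in e}(\phi_a-\phi_b)^2$. For a directed hyperedge they are $\max(\phi_a-\phi_b)_+^2$, with $a$ in the tail and $b$ in the head. The size bounds of \cite{JLS23,Lee23,OST23} give the corresponding rows of Table~\ref{tab:apps}.

\subsection{Norms, Submodular Functions and POVMs}

Jambulapati, Lee, Liu and Sidford \cite{JLLS23} proved that every sum of seminorms on $\real^n$ has a $\delta$-sparsifier of size $n\,\mathrm{polylog}(n/\delta)/\delta^2$. They proved the same for nonnegative symmetric submodular functions on $n$ elements that vanish on the empty set. Both can therefore be sparsified with $\tO(\sqrt{mn}/\eps)$ queries.

As a special case, let $M_1,\dots,M_m$ be a classically described POVM on $\mathbb C^n$. The maps $X\mapsto|\mathrm{Tr}(M_iX)|$ are seminorms on the $n^2$-dimensional space of Hermitian matrices. With $\tO(n\sqrt m/\eps)$ queries we find $\tO(n^2/\eps^2)$ reweighted outcomes whose operators sum to the identity up to a factor $1\pm\eps$. They also preserve, up to the same factor, the $\ell_1$-distance between the outcome statistics of every two states. This is the kind of POVM sparsification studied by Aubrun and Lancien \cite{AL16}.

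\subsection{Codes and Constraint Satisfaction}

Suppose that all tests take values in $\{0,1\}$. For example, the items may be constraints and the tests assignments. The \emph{chain length} $\ell$ is the largest number of items $u_1,\dots,u_\ell$ for which there are tests with $f_i(u_i)=1$ and $f_i(u_j)=0$ for all $j>i$. For the coordinates of a binary linear code, tested by its codewords, it equals the dimension of the code.

\begin{corollary}
A family of $\{0,1\}$-valued tests with chain length $1\leq\ell\leq m$ has $Q(\eps)\in\tO(\sqrt{m\ell}/\eps)$ for all $\eps\leq1/2$. For every sufficiently small constant $\eps$ it has $Q(\eps)\in\tTh(\sqrt{m\ell})$.
\end{corollary}
\begin{proof}
Brakensiek and Guruswami \cite{BG25} proved that $s(\delta)\leq\ell\,\mathrm{polylog}(m)/\delta^2$, so Theorem~\ref{thm:main} gives the upper bound. For the lower bound, give $u_j$ weight $8^j$. The test $f_j$ limits the weight of $u_j$ in a $\frac12$-sparsifier $z$ to $3\cdot8^j$. If $z$ omitted $u_i$, then $f_i(z)\leq\frac37\,8^i<f_i(x)/2$, which is impossible. So $s(1/2)\geq\ell$, and Theorem~\ref{thm:lower} applies.
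\end{proof}

\appendix
\section{Counting Separated Vectors}\label{app:count}

We need the high and low values of a pattern to be attained exactly, so we include the argument of \cite{ABCH97} in this form.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $t(F)$ be the number of patterns that $F$ shatters, including the empty one. We show by induction on $r$ that a separated set with $|F|\geq\rho^r$ has $t(F)\geq2^r$. This is clear for $r=0$.

For $r\geq1$, form at least $|F|/3$ disjoint pairs of vectors. For each pair, record a coordinate $j$ in which the two vectors take values $\mathrm{lo}\leq\mathrm{hi}-2$. There are at most $nB^2/2$ triples $(j,\mathrm{lo},\mathrm{hi})$, so one of them is recorded for at least $|F|/\rho$ pairs. Let $F_{\mathrm{lo}}$ and $F_{\mathrm{hi}}$ consist of the vectors of $F$ with these two values in coordinate $j$. Both sets are separated and have size at least $\rho^{r-1}$.

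A pattern shattered by either set does not involve $j$, and it is also shattered by $F$. If it is shattered by both, then $F$ in addition shatters its extension by $(j,\mathrm{lo},\mathrm{hi})$. Hence $t(F)\geq t(F_{\mathrm{lo}})+t(F_{\mathrm{hi}})\geq2^r$.

There are at most $\rho^D$ patterns with $|J|\leq D$. So $\lfloor\log|F|/\log\rho\rfloor\leq D\log\rho$, which proves the lemma.
\end{proof}

\end{document}
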